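# A short convergence proof for Guan's iterative method for variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guan proved that a Mann iteration built from the generalized proximity operator has a subsequence converging to a solution of a generalized variational inequality. His theorem concerns a smooth, uniformly convex Banach space, a lower semicontinuous convex function $f\ge f(0)=0$ with boundedly compact domain, and a norm-to-weak continuous operator $A$ with $\|Jx-Ax\|\le\|x\|$ on that domain. We give a short elementary proof. It needs no subdifferential calculus, no inequality characterizing uniform convexity, and no continuity of the proximity operator or of the duality mapping $J$. It also shows that strict convexity can replace uniform convexity, and that the limit is a common zero of $A$ and $f$.

**MSC:** 47J20; 47J25; 46B20; 49J40

**Keywords:** variational inequality; Mann iteration; generalized proximity operator; strictly convex space

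## 1 Introduction

Let $X$ be a real smooth Banach space with duality mapping $J$, and let $f:X\to(-\infty,+\infty]$ be proper, convex and lower semicontinuous. The generalized proximity operator of $f$ sends $u\in X^*$ to
$$\pi_f(u)=\arg\min_{y\in X}\Big\{f(y)+\tfrac12\|y\|^2-\langle u,y\rangle\Big\},\tag{1.1}$$
provided that the minimizer exists and is unique. The constant $\frac12\|u\|^2$ is often added inside the braces. In a Hilbert space, $\pi_f$ is Moreau's proximity operator.

For indicator functions, (1.1) is the generalized projection of Alber [1], which Li [2] extended to reflexive spaces and applied to variational inequalities. Li and Rhoades [3] approximated solutions by a Mann scheme with the metric projection. Wu and Huang [4] used generalized $f$-projections to treat inequalities containing a positively homogeneous convex term. In 2013, Guan [5] dropped homogeneity and considered the problem of finding $\bar x\in\operatorname{dom}f$ with
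$$\langle A\bar x,y-\bar x\rangle+f(y)-f(\bar x)\ge0,\quad\forall y\in\operatorname{dom}f.\tag{1.2}$$
His method is
$$x_{n+1}=(1-\alpha_n)x_n+\alpha_n\pi_f(Jx_n-Ax_n),\quad x_0\in\operatorname{dom}f,\tag{1.3}$$
where $0\le\alpha_n\le1$ and $\sum\alpha_n(1-\alpha_n)=+\infty$. He assumed that $X$ is smooth and uniformly convex, $A:X\to X^*$ is norm-to-weak continuous, $\operatorname{dom}f$ is boundedly compact, and

(i) $f\ge0$ and $f(0)=0$;

(ii) $\|Jx-Ax\|\le\|x\|$ for every $x\in\operatorname{dom}f$.

His main result [5, Proposition 3.4] says that a subsequence of $\{x_n\}$ then converges in norm to a solution of (1.2).

The only earlier proof of this result known to us is the original one, which identifies the limit as a fixed point of $\pi_f\circ(J-A)$. Starting from the formula $\pi_f=(J+\partial f)^{-1}$, it proves a monotonicity inequality for $\pi_f$, then boundedness on bounded sets, and then weak-to-norm continuity. It also uses the norm-to-weak\* continuity of $J$ and Xu's characterization of uniform convexity [6].

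Our simplification rests on the following observation. Under (i) and (ii), *it suffices to check (1.2) at the single point $y=0$*. Only one scalar inequality must therefore pass to the limit, and it involves neither $\pi_f$ nor $J$. Xu's inequality is replaced by the triangle inequality.

The other ingredients have precedents. The inequality in Lemma 3.1 below occurs in the proof of [5, Lemma 3.1], where it is derived from the subdifferential formula. Telescoping the decrease of the norms also follows [5]. Estimating a Mann step through the midpoint, with weight $\alpha_n(1-\alpha_n)$, goes back to Groetsch [7]. Using compactness and strict convexity in place of uniform convexity is an idea of Edelstein [8]; see also Dotson [9]. No result of these papers is assumed below.

## 2 Preliminaries

Throughout, $X$ is a real, smooth and strictly convex Banach space. We write $\Gamma_0(X)$ for the proper, convex, lower semicontinuous functions on $X$. A set is *boundedly compact* if its intersection with every closed ball centered at $0$ is compact.

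*Strict convexity* means that $\|x+y\|<2$ for distinct unit vectors $x,y$. Every uniformly convex space has this property. We use it in the form
$$\|y\|\le\|x\|,\quad\|x+y\|=2\|x\|\quad\Longrightarrow\quad y=x.\tag{2.1}$$
Here the hypotheses force $\|y\|=\|x\|$ by the triangle inequality, so (2.1) follows by scaling.

*Smoothness* means that for each $x$ there is exactly one $Jx\in X^*$ with $\|Jx\|=\|x\|$ and $\langle Jx,x\rangle=\|x\|^2$. Equivalently, the norm is Gâteaux differentiable away from $0$. We use it in the form
$$\|u\|\le\|x\|,\quad\langle u,x\rangle=\|x\|^2\quad\Longrightarrow\quad u=Jx.\tag{2.2}$$
Again, the hypotheses force $\|u\|=\|x\|$.

If $f\in\Gamma_0(X)$ satisfies (i) and has boundedly compact domain, then $\pi_f$ is well defined. Indeed, the function minimized in (1.1) is lower semicontinuous, vanishes at $0$, and is positive outside the compact set $\{y\in\operatorname{dom}f:\|y\|\le2\|u\|\}$. Hence it attains its minimum. The minimizer is unique because $\|\cdot\|^2$ is a strictly convex function.

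## 3 Main results

We first reduce (1.2) to its instance $y=0$.

**Proposition 3.1** *Let $f\in\Gamma_0(X)$ and $A:\operatorname{dom}f\to X^*$ satisfy* (i) *and* (ii)*. A point $\bar x\in\operatorname{dom}f$ solves* (1.2) *if and only if*
$$f(\bar x)+\langle A\bar x,\bar x\rangle\le0.\tag{3.1}$$
*In that case $f(\bar x)=0$ and $A\bar x=0$.*

*Proof* Taking $y=0$ in (1.2) gives (3.1). Conversely, (i), (3.1) and (ii) give, in this order,
$$\|\bar x\|^2\le\|\bar x\|^2+f(\bar x)\le\langle J\bar x-A\bar x,\bar x\rangle\le\|\bar x\|^2.$$
Equality holds throughout. Thus $f(\bar x)=0$, and $J\bar x-A\bar x=J\bar x$ by (ii) and (2.2). So $A\bar x=0$, and (1.2) reads $f(y)\ge0$, which holds by (i). □

We need just one property of $\pi_f$.

**Lemma 3.1** *Let $f\in\Gamma_0(X)$ with $f(0)=0$. If $y$ is a minimizer in* (1.1)*, then*
$$f(y)+\|y\|^2\le\langle u,y\rangle.$$

*Proof* For $0<t<1$, compare $y$ with $ty$ in (1.1). Since $f(ty)\le tf(y)$, we get
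$$(1-t)f(y)+\tfrac12(1-t^2)\|y\|^2\le(1-t)\langle u,y\rangle.$$
Divide by $1-t$ and let $t\uparrow1$. □

The next statement contains [5, Proposition 3.4], since uniform convexity implies strict convexity and weak convergence in $X^*$ implies weak\* convergence.

**Proposition 3.2** *Let $X$ be a smooth, strictly convex Banach space. Let $f\in\Gamma_0(X)$ have boundedly compact domain, and let $A:\operatorname{dom}f\to X^*$ be norm-to-weak\* continuous. Assume* (i) *and* (ii)*. Define $\{x_n\}$ by* (1.3)*, where*
$$0\le\alpha_n\le1,\qquad\sum_{n=0}^{\infty}\alpha_n(1-\alpha_n)=+\infty.$$
*Then a subsequence of $\{x_n\}$ converges in norm to a solution $\bar x\in\operatorname{dom}f$ of* (1.2)*. Moreover, $f(\bar x)=0$ and $A\bar x=0$.*

*Proof* Put $y_n=\pi_f(Jx_n-Ax_n)$. All $x_n$ and $y_n$ lie in the convex set $\operatorname{dom}f$. By Lemma 3.1 and (ii),
$$f(y_n)+\|y_n\|^2\le\langle Jx_n-Ax_n,y_n\rangle\le\|x_n\|\,\|y_n\|.\tag{3.2}$$
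Since $f\ge0$, we have $\|y_n\|\le\|x_n\|$, and so
$$d_n:=2\|x_n\|-\|x_n+y_n\|\ge0.$$
Apply the triangle inequality and $\|y_n\|\le\|x_n\|$ to the identity
$$x_{n+1}=(1-\alpha_n)^2x_n+\alpha_n^2y_n+\alpha_n(1-\alpha_n)(x_n+y_n).$$
This gives
$$\|x_{n+1}\|\le\|x_n\|-\alpha_n(1-\alpha_n)d_n.\tag{3.3}$$
Hence $\|y_n\|\le\|x_n\|\le\|x_0\|$ and $\sum\alpha_n(1-\alpha_n)d_n\le\|x_0\|$. As $\sum\alpha_n(1-\alpha_n)$ diverges, $\liminf d_n=0$.

By bounded compactness, there is a subsequence along which
$$d_n\to0,\qquad x_n\to\bar x\in\operatorname{dom}f,\qquad y_n\to\bar y.$$
All limits below are taken along it. We have $\|\bar y\|\le\|\bar x\|$ and $\|\bar x+\bar y\|=2\|\bar x\|$, so $\bar y=\bar x$ by (2.1).

Since $\langle Jx_n,y_n\rangle\le\|x_n\|\|y_n\|$, the first inequality in (3.2) yields
$$f(y_n)+\langle Ax_n,y_n\rangle\le\|x_n\|\,\|y_n\|-\|y_n\|^2\to0.\tag{3.4}$$
By (ii), $\|Ax_n\|\le2\|x_0\|$. Together with the continuity of $A$, this gives
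$$\langle Ax_n,y_n\rangle=\langle Ax_n,y_n-\bar x\rangle+\langle Ax_n,\bar x\rangle\to\langle A\bar x,\bar x\rangle.$$
As $f$ is lower semicontinuous, (3.4) implies (3.1). Proposition 3.1 finishes the proof. □

## 4 Application

We also recover Guan's application [5, Proposition 4.1] to the problem
$$\min_{x\in X}\ f(x)+g(x).\tag{P}$$

**Proposition 4.1** *Let $X$, $f$ and $\{\alpha_n\}$ be as in Proposition 3.2. Let $g:X\to\mathbb R$ be convex and Gâteaux differentiable, with $\|Jx-\nabla g(x)\|\le\|x\|$ on $\operatorname{dom}f$. Then the iteration* (1.3) *with $A=\nabla g$ has a subsequence converging in norm to a point that minimizes both $f$ and $g$, and hence solves* (P)*.*

*Proof* The function $g$ is the supremum of its continuous affine tangents, so it is lower semicontinuous. A finite, lower semicontinuous convex function on a Banach space is continuous [10, Section 3]. Therefore, for each $h\in X$,
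$$\langle\nabla g(x),h\rangle=\inf_{t>0}\frac{g(x+th)-g(x)}{t}$$
is upper semicontinuous in $x$. Replacing $h$ by $-h$ shows that it is continuous. Thus $\nabla g$ is norm-to-weak\* continuous.

Proposition 3.2 now gives a subsequential limit $\bar x$ with $f(\bar x)=0$ and $\nabla g(\bar x)=0$. Since $f\ge0$ and $g$ is convex, $\bar x$ minimizes both functions. □

## 5 Concluding remark

Conditions (i) and (ii) give $A0=0$, so $0$ always solves (1.2). The substance of Guan's theorem is that the iterates approach a solution along a subsequence. Once the iteration is defined, the proof above uses each geometric hypothesis once. Compactness supplies the limits $\bar x$ and $\bar y$, strict convexity identifies them, and smoothness turns the scalar inequality (3.1) into the full variational inequality.

## References

1. Alber, Y: Metric and generalized projection operators in Banach spaces: properties and applications. In: Kartsatos, A (ed.) Theory and Applications of Nonlinear Operators of Accretive and Monotone Type, pp. 15-50. Dekker, New York (1996)
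2. Li, J: The generalized projection operator on reflexive Banach spaces and its applications. J. Math. Anal. Appl. **306**, 55-71 (2005)
3. Li, J, Rhoades, BE: An approximation of solutions of variational inequalities. Fixed Point Theory Appl. **2005**(3), 377-388 (2005)
4. Wu, K-Q, Huang, N-J: Properties of the generalized $f$-projection operator and its applications in Banach spaces. Comput. Math. Appl. **54**, 399-406 (2007)
5. Guan, W-B: An iterative method for variational inequality problems. J. Inequal. Appl. **2013**, 574 (2013)
6. Xu, H-K: Inequalities in Banach spaces with applications. Nonlinear Anal. **16**, 1127-1138 (1991)
7. Groetsch, CW: A note on segmenting Mann iterates. J. Math. Anal. Appl. **40**, 369-372 (1972)
8. Edelstein, M: A remark on a theorem of M. A. Krasnoselski. Am. Math. Mon. **73**, 509-510 (1966)
9. Dotson, WG Jr.: On the Mann iterative process. Trans. Am. Math. Soc. **149**, 65-73 (1970)
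10. Phelps, RR: Convex Functions, Monotone Operators and Differentiability, 2nd edn. Lecture Notes in Mathematics, vol. 1364. Springer, Berlin (1993)
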